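# The exact budget–error trade-off for incentive compatible robust estimation of a Gaussian mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust estimator limits how far a minority of oracles can move a data feed. Rewards can limit this further, even when the minority profits from the error. Mea (2024) proposed a budget-balanced mechanism for this purpose and studied when some budget holds a rational attacker to a positive error.

We determine the optimal trade-off in that model, in every dimension. Honest reports are Gaussian with identity covariance. The attacker knows the ground truth, controls a known fraction $\alpha<1/2$ of a continuum of oracles, and has an external gain that is an unknown $c$-Lipschitz function of the estimate. Payments are nonnegative and sum to $W$. We prove that some mechanism gives the attacker a best response with error at most $\gamma$ and budget share at most $s\in[\alpha,1]$ if and only if $c\gamma+sW\ge V$. Here $V=V(\alpha,c,W)$ is explicit and does not depend on the dimension.

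For $s>\alpha$ this gives the exact finite budget at which the error becomes zero. For $s=\alpha$ the error is never zero, and its optimal value is asymptotic to $\log\frac1{1-2\alpha}\big/\sqrt{8\log(W/c)}$ as $W/c\to\infty$. The same criterion holds for deterministic anonymous mechanisms with $n$ oracles, up to any fixed tolerance, as $n\to\infty$ in fixed dimension.

# Chapter 1. Introduction

## 1.1 Oracles that profit from errors

Smart contracts obtain prices from *oracles* and combine their reports with an *estimator*. A party that runs many oracles may also hold a position whose value depends on the result. Rewards paid by the protocol can offset this gain. They must be computed from the reports alone, because the true price is never revealed.

The designer therefore faces three quantities: the budget, the error of the feed, and the part of the budget that goes to the attacker. We determine which combinations are possible.

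## 1.2 Earlier approaches

**Robust estimators.** Huber (1964) bounded the bias of every location estimator from below, using a distribution that is consistent with two different ground truths. He and Simpson (1993) and Adrover and Yohai (2002) study contamination bias in more general and multivariate models. No payments are involved.

**Peer prediction.** Jurca and Faltings (2009) design collusion-resistant rewards for binary reports. Freeman et al. (2017) and Goel et al. (2020) find payments that overcome outside incentives, also for binary reports. Milionis et al. (2025) allow the source of a signal to manipulate it, and Song et al. (2026) extend this to Gaussian reports from non-colluding reporters.

**The game of coding.** Akbari Nodehi et al. (2024, 2026) consider an adversary who weighs the estimation error against the probability that the reports are accepted. In our setting the mechanism must always output an estimate and spend its whole budget.

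**Budget-balanced robust estimation.** The closest work is Mea (2024), whose model we adopt. That thesis introduces the Local Density Estimator (LDE) and shares the budget among the reports in a fixed window of radius $\gamma$ around it. Its main result, Theorem 3.0.1.1, asserts that for some $\gamma,W>0$ the attacker's preferred skew is $\gamma$. It also asserts that small budgets fail for this mechanism, and that $\gamma$ is asymptotically inversely related to $W$. The analysis concerns dimension one, a linear external gain and a one-parameter family of attacks. We know of no later work that finds the optimal mechanism in this model.

**Our approach.** We keep the LDE and let the window depend on how ambiguous the reports are. We also give the attacker an acceptable outcome that it likes at least as much as any attack. Under the assumptions in the abstract, we obtain the following.

- Theorem 3.2.2 is a necessary and sufficient condition over all budget-balanced mechanisms, including randomized ones. It covers all attacks, all $c$-Lipschitz external gains and all dimensions.
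- Corollary 3.3.1 gives the least budget for zero error, and the sharp rate of the error when the attacker may receive only its proportional share.
- Theorem 3.4.2 shows that the same condition governs the limit of finitely many oracles, for deterministic anonymous mechanisms.

The main technical step is the construction of a convex payment window in $\mathbb R^d$ that protects honest oracles as well as an interval does on the line.

# Chapter 2. Robust estimation and payment windows

## 2.1 The continuous model and the Huber bound

Let $P_\theta=\mathcal N(\theta,I_d)$, with density $\varphi_\theta$. A known nonsingular covariance reduces to this case by a linear change of coordinates. We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $X$ for a vector with law $P_0$.

Fix $\alpha\in(0,1/2)$ and put $\beta=1-\alpha$. If the ground truth is $\mu$, the honest reports form the measure $\beta P_\mu$. The attacker knows $\mu$ and chooses a *strategy*, which is any nonnegative Borel measure $A$ of mass $\alpha$. The mechanism knows $\alpha$ and observes
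$$F=\beta P_\mu+A .$$

The *Huber bound* is the worst-case bias of the median on the line,
$$\eta_H=\Phi^{-1}\Big(\frac1{2\beta}\Big).$$
For $\eta\ge0$ and $v>0$ we also use
$$q(\eta,v)=\Pr(|\eta+Z|\le v)=1-\Phi(\eta-v)-\Phi(-\eta-v),$$
which decreases in $\eta$.

## 2.2 The Local Density Estimator

The ground truths consistent with $F$ form the set
$$S(F)=\{\theta: F\ge\beta P_\theta\}.$$
It contains $\mu$. It is closed, since $P_\theta(B)$ is continuous in $\theta$ for each Borel set $B$. It is also bounded: if two of its points are at distance $2t$, splitting space along their bisector gives $2\beta\Phi(t)\le1$.

**Definition 2.2.1.** Let $\hat\mu(F)$ and $\eta(F)$ be the center and the radius of the smallest closed ball containing $S(F)$. We call $\eta(F)$ the *ambiguity* of $F$.

The set $S(F)$ is the set of maximizers in the definition of Mea's LDE. Thus $\hat\mu$ equals the LDE whenever that set has a center of symmetry. Clearly $|\hat\mu(F)-\mu|\le\eta(F)$.

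The center of the smallest ball lies in the convex hull of the points of $S(F)$ on its boundary. So if $\eta=\eta(F)>0$, Carathéodory's theorem gives at most $d+1$ unit vectors $u_i$ and weights $\lambda_i$ with $\hat\mu+\eta u_i\in S(F)$ and
$$\lambda_i\ge0,\qquad \sum_i\lambda_i=1,\qquad \sum_i\lambda_iu_i=0. \tag{2.1}$$

## 2.3 A new window

A good window must contain many honest reports, whichever point of $S(F)$ is the truth. It must also leave out many of the reports that the attacker needs in order to create the ambiguity. We start with a comparison inequality.

**Lemma 2.3.1.** *Let the unit vectors $u_i$ and weights $\lambda_i$ satisfy (2.1). For every convex $f:\mathbb R^d\to\mathbb R$,*
$$\sum_i\lambda_i\,\mathbb E f(|Z|u_i)\le\mathbb E f(X).$$

The left side is an expectation for the Brownian motion on rays of Walsh (1978). The inequality is a martingale comparison in the spirit of Hajek (1985), and we prove it by the usual heat-flow interpolation. For support functions it recovers Linhart's inequality between mean width and circumradius; see Böröczky and Hug (2019).

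*Proof.* The function $f$ is an increasing limit of maxima of finitely many affine functions. By monotone convergence we may assume that $f$ is Lipschitz.

Put $f_t(x)=\mathbb E f(x+\sqrt{1-t}\,X)$. For $t<1$ this function is smooth and convex, and $\partial_tf_t=-\frac12\Delta f_t$. Its gradient and Hessian are bounded, locally uniformly in $t$. The function
$$G(t)=\sum_i\lambda_i\,\mathbb E f_t(\sqrt t\,|Z|u_i)$$
is continuous on $[0,1]$, and we must show $G(1)\le G(0)$.

Integration by parts gives $\mathbb E[|Z|\psi(|Z|)]=2\phi(0)\psi(0)+\mathbb E\psi'(|Z|)$. Apply this to $\psi(z)=\partial_{u_i}f_t(\sqrt t\,zu_i)$. For $0<t<1$ we get
$$G'(t)=\frac{\phi(0)}{\sqrt t}\Big\langle\nabla f_t(0),\sum_i\lambda_iu_i\Big\rangle+\frac12\sum_i\lambda_i\,\mathbb E\big[(\partial_{u_i}^2f_t-\Delta f_t)(\sqrt t\,|Z|u_i)\big].$$
The first term is zero by (2.1). The second is nonpositive because the Hessian of $f_t$ is positive semidefinite. □

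**Lemma 2.3.2.** *Let $u_i,\lambda_i$ satisfy (2.1), and let $\eta,v>0$. There is a closed convex set $K\subset\mathbb R^d$ such that*

1. $P_\theta(K)\ge q(\eta,v)$ *whenever* $|\theta|\le\eta$;
2. $\displaystyle\int_{K^c}\max_i\varphi_{\eta u_i}(x)\,dx\ge2\Phi(\eta-v)$.

*Proof.* Put $\kappa=\Pr(|Z|\le v)\in(0,1)$ and
$$\Lambda(x)=\max_i\frac{\varphi_{\eta u_i}(x)}{\varphi_0(x)}=\max_i e^{\eta\langle u_i,x\rangle-\eta^2/2}.$$
For an affine function $\ell(x)=a+\langle b,x\rangle$ define
$$\Psi(a,b)=\mathbb E\max\{\Lambda(X),\ell(X)\}-\kappa a .$$
Since $\Lambda\ge0$ and $a=\mathbb E\ell(X)$, we have $\Psi(a,b)\ge\min(\kappa,1-\kappa)\,\mathbb E|\ell(X)|$. The last expectation is a norm of $(a,b)$, so the continuous function $\Psi$ has a minimizer. Fix one, and let
$$K=\{x:\Lambda(x)\le\ell(x)\}.$$
This set is closed and convex.

For each $i$, the equation $e^{\eta\langle u_i,x\rangle-\eta^2/2}=\ell(x)$ has at most two solutions on any line parallel to $u_i$. Hence $\{\Lambda=\ell\}$ is a null set, and we may differentiate $\Psi$ under the expectation. The first-order conditions are
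$$P_0(K)=\kappa,\qquad \mathbb E[X\mathbf 1_K(X)]=0. \tag{2.2}$$

*Part 1.* The case $\theta=0$ follows from (2.2). Otherwise write $\theta=tu$ with $|u|=1$ and $0<t\le\eta$, and put $Y=\langle u,X\rangle$. We use the Neyman–Pearson argument. Let $j$ be the affine function on $\mathbb R$ that agrees with $e^{ty-t^2/2}$ at $y=\pm v$. By convexity, $e^{ty-t^2/2}-j(y)$ is nonpositive on $[-v,v]$ and nonnegative elsewhere. Therefore
$$\mathbb E\Big[\big(\mathbf 1_K(X)-\mathbf 1_{\{|Y|\le v\}}\big)\big(e^{tY-t^2/2}-j(Y)\big)\Big]\ge0 .$$
The term containing $j$ vanishes by (2.2). What remains is $P_\theta(K)\ge q(t,v)$, and $q(t,v)\ge q(\eta,v)$.

*Part 2.* By (2.2), $\Psi(a,b)=\mathbb E[\Lambda(X)\mathbf 1_{K^c}(X)]$, which is the integral in the statement. Apply Lemma 2.3.1 to the convex function $\max\{\Lambda,\ell\}$:
$$
\begin{aligned}
\Psi(a,b)+\kappa a&\ge\sum_i\lambda_i\,\mathbb E\Big[e^{\eta|Z|-\eta^2/2}\mathbf 1_{\{|Z|>v\}}+\big(a+|Z|\langle b,u_i\rangle\big)\mathbf 1_{\{|Z|\le v\}}\Big]\\
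&=2\Phi(\eta-v)+\kappa a.
\end{aligned}
$$
This proves part 2. □

Now let $F$ have ambiguity $\eta>0$. Apply the lemma to the vectors of Section 2.2, and call $K_v(F)=\hat\mu(F)+K$ the *window with parameter $v$*. On the line, (2.2) shows that it is the interval $[\hat\mu-v,\hat\mu+v]$.

The measure $F$ dominates each $\beta P_{\hat\mu+\eta u_i}$, so it dominates the measure with density $\beta\max_i\varphi_{\hat\mu+\eta u_i}$. Hence
$$P_\mu(K_v(F))\ge q(\eta,v),\qquad F(K_v(F))\le1-2\beta\Phi(\eta-v). \tag{2.3}$$
Letting $v\downarrow0$ in the second inequality shows that $\eta(F)\le\eta_H$. This statistical bound serves only as a tool here. Our contribution concerns the payments.

# Chapter 3. Optimal incentive compatible mechanisms

## 3.1 Budget-balanced payments

**Definition 3.1.1.** A *mechanism* with budget $W>0$ assigns to each $F$ an estimate $T\in\mathbb R^d$ and a Borel function $p\ge0$ with $\int p\,dF=1$. Reports at $x$ are paid $Wp(x)$ per unit mass. The *error* and the *share* of a strategy are
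$$\operatorname{err}(A)=|T-\mu|,\qquad \operatorname{sh}(A)=\int p\,dA=1-\beta\int p\,dP_\mu .$$
A mechanism may be randomized, provided $\mathbb E|T|<\infty$. Errors, shares and utilities are then expectations.

For $0\le\eta\le\eta_H$ and $v>0$ define
$$h(\eta,v)=\frac{\beta\,q(\eta,v)}{1-2\beta\Phi(\eta-v)},\qquad \rho(\eta)=1-\sup_{v>0}h(\eta,v).$$
The expression $1-h(\eta,v)$ occurs in Mea (2024) as the share earned by one particular attack against a fixed interval. By (2.3) it bounds the share of every attack, in every dimension.

**Claim 1.** *Suppose $F$ has ambiguity $\eta>0$ and the budget is divided evenly among the reports in $K_v(F)$. Then $\operatorname{sh}(A)\le1-h(\eta,v)$.*

*Proof.* Honest oracles receive the fraction $\beta P_\mu(K_v(F))/F(K_v(F))$ of the budget. Apply (2.3). □

We next collect the properties of $\rho$. Put $L=\log\frac1{1-2\alpha}$.

**Lemma 3.1.2.**

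1. *The function $\rho$ is upper semicontinuous, with $\rho(0)=\alpha$ and $\rho(\eta_H)=0$. For $0<\eta<\eta_H$ the supremum over $v$ is attained and $0<\rho(\eta)<\alpha$.*
2. $\rho(\eta)/(\eta_H-\eta)\to\infty$ *as* $\eta\uparrow\eta_H$.
3. $\log(\alpha-\rho(\eta))\sim-L^2/(8\eta^2)$ *as* $\eta\downarrow0$.

*Proof.* Write $D=1-2\beta\Phi(\eta-v)\in(0,1)$. Direct computation gives
$$h-\beta=\frac{\beta N(v)}D,\qquad N(v)=e^{-L}\Phi(\eta-v)-\Phi(-\eta-v)=\int_v^\infty\phi(x+\eta)\big(e^{2\eta x-L}-1\big)\,dx, \tag{3.1}$$
and
$$1-h=\frac{[1-2\beta\Phi(\eta)]+\beta\,[2\Phi(\eta)-\Phi(\eta-v)-\Phi(\eta+v)]}{D}. \tag{3.2}$$
Both brackets in (3.2) are nonnegative. The first is positive for $\eta<\eta_H$. The second is strictly increasing in $v$ for $\eta>0$.

*Part 1.* An infimum of continuous functions is upper semicontinuous. For every $\eta$ we have $h\to\beta$ as $v\to\infty$. For $\eta=0$ we have $N<0$, so $\rho(0)=\alpha$.

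Let $0<\eta<\eta_H$. Then $h\to0$ as $v\downarrow0$, and $h>\beta$ for large $v$ by (3.1). So the supremum is attained and exceeds $\beta$. It is less than $1$ by (3.2).

For $\eta=\eta_H$ we have $h\le1$, and l'Hôpital's rule gives $h\to1$ as $v\downarrow0$.

*Part 2.* Fix $v_0>0$. By (3.2), $\inf_{v\ge v_0}(1-h)$ stays bounded away from zero as $\eta\uparrow\eta_H$. For $v\le v_0$ we have
$$1-h\ge\frac{2\beta\phi(\eta_H)(\eta_H-\eta)}{1-2\beta\Phi(\eta-v_0)}.$$
The lower limit of $\rho(\eta)/(\eta_H-\eta)$ is therefore at least $2\beta\phi(\eta_H)/(1-2\beta\Phi(\eta_H-v_0))$. This tends to infinity as $v_0\downarrow0$.

*Part 3.* The function $N$ is maximal at $v_1=L/(2\eta)$. For small $\eta$, the denominator $D$ is bounded away from zero uniformly in $v$. So $\alpha-\rho(\eta)$ lies between two positive constant multiples of $N(v_1)$.

For a lower bound on $N(v_1)$, restrict the integral in (3.1) to $[v_1+1,v_1+2]$. For small $\eta$ this gives
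$$2\eta\,\phi(v_1+2+\eta)\le N(v_1)\le\Phi(\eta-v_1)\le e^{-(v_1-\eta)^2/2}.$$
The logarithms of both ends are asymptotic to $-v_1^2/2=-L^2/(8\eta^2)$. □

The next lemma supplies the attack that matches Claim 1. Like the attacks of Huber and Mea, it makes two ground truths indistinguishable. It also spends the remaining mass so that no region is especially rich in honest reports, on average over the two truths.

**Lemma 3.1.3.** *Let $0<\eta<\eta_H$ and $1<r\le1/(1-\rho(\eta))$. Put $\mu_\pm=(\pm\eta,0,\dots,0)$ and $\varphi_\pm=\varphi_{\mu_\pm}$. Then*
$$f=\beta'\max\Big\{\varphi_+,\ \varphi_-,\ r\,\frac{\varphi_++\varphi_-}2\Big\}$$
*is a probability density for some $\beta'\ge\beta$. If $r<1/(1-\rho(\eta))$, then $\beta'>\beta$.*

*Proof.* Since $1<r<1/\beta<2$, there is $v>0$ with $r(1+e^{-2\eta v})=2$. The third term attains the maximum exactly when $|x_1|\le v$. Hence $1/\beta'=2\Phi(\eta-v)+rq(\eta,v)$. Equivalently,
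$$\frac\beta{\beta'}=1-\big(1-2\beta\Phi(\eta-v)\big)\big(1-r\,h(\eta,v)\big).$$
Both assertions follow from $h(\eta,v)\le1-\rho(\eta)$. □

## 3.2 Exogenous incentives

Fix $c>0$. The attacker has an external gain $g:\mathbb R^d\to\mathbb R$, and its utility is
$$U(A)=W\operatorname{sh}(A)+g(T).$$
The designer knows only that $g$ is $c$-Lipschitz. The setting of Mea (2024) is $d=1$ with linear $g$. The mechanism there is symmetric under reflection, so it treats both signs of the slope alike.

**Definition 3.2.1.** A mechanism is *$(\gamma,s)$-compatible* if, for every $\mu$ and every $c$-Lipschitz $g$, some strategy that maximizes $U$ has error at most $\gamma$ and share at most $s$.

The case $s=1$ puts no restriction on the share, as in Mea's theorem. The case $s=\alpha$ requires that honest oracles keep their proportional part of the budget.

Define
$$V=\max_{0\le\eta\le\eta_H}\big(c\eta+W\rho(\eta)\big).$$
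The maximum exists by part 1 of Lemma 3.1.2. By parts 2 and 3 it is attained at neither endpoint. Consequently
$$\max\{\alpha W,\ c\eta_H\}<V<\alpha W+c\eta_H. \tag{3.3}$$

Given $\gamma\in[0,\eta_H]$ and $s\in[\alpha,1]$, the mechanism $M_{\gamma,s}$ has two rules.

**Bloc rule.** Suppose $F=\beta P_\theta+\alpha\delta_z$ with $|z-\theta|\le\gamma$. Output $z$. Set $p(z)=s/\alpha$, and $p=(1-s)/\beta$ elsewhere.

**Window rule.** Otherwise output $\hat\mu(F)$, and let $\eta=\eta(F)$. If $\eta=0$, pay all reports equally. If $\eta>0$, divide the budget evenly among the reports in $K_v(F)$, with $v$ chosen as follows.

- For $\eta<\eta_H$, take a maximizer of $h(\eta,\cdot)$.
- For $\eta=\eta_H$, take any $v$ with $1-h(\eta_H,v)\le(V-c\eta_H)/W$. Such a $v$ exists by (3.3), since $\rho(\eta_H)=0$.

The bloc rule follows the idea of the revelation principle: the attacker can obtain openly whatever it could gain by creating ambiguity.

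**Theorem 3.2.2.** *Let $d\ge1$, $0<\alpha<1/2$, $c,W>0$, $\gamma\in[0,\eta_H]$ and $s\in[\alpha,1]$. In the continuous model, a $(\gamma,s)$-compatible mechanism exists if and only if*
$$c\gamma+sW\ \ge\ V=\max_{0\le\eta\le\eta_H}\big(c\eta+W\rho(\eta)\big). \tag{3.4}$$
*The condition is necessary even for randomized mechanisms, and even if only linear gains are considered. When it holds, the deterministic mechanism $M_{\gamma,s}$ is $(\gamma,s)$-compatible and has the following properties.*

1. *Every strategy, optimal or not, has error at most $\eta_H$ and share at most $s$.*
2. *If $F=P_\mu$, the output is $\mu$ and all reports are paid equally.*
3. *If (3.4) is strict, every best response has error at most $\gamma$. If also $\gamma=0$, the unique best response is to report the ground truth, $A=\alpha\delta_\mu$.*

The restriction $\gamma\le\eta_H$ loses nothing, since by (3.3) the condition always holds at $\gamma=\eta_H$.

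*Proof. Necessity.* Let $\eta\in(0,\eta_H)$ attain $V$, and put $r=1/(1-\rho(\eta))$. Let $F$ have the density $f$ of Lemma 3.1.3. Then $A_\pm=F-\beta P_{\mu_\pm}$ is a strategy for the ground truth $\mu_\pm$, and the mechanism sees the same $F$ in both cases. For any payment function $p$ that it selects,
$$\frac{\operatorname{sh}(A_+)+\operatorname{sh}(A_-)}2=1-\beta\int p\,\frac{\varphi_++\varphi_-}2\ \ge\ 1-\frac1r\int p\,dF=\rho(\eta).$$

Give the attacker the gain $g_\pm(t)=c(\eta\mp t_1)$ when the ground truth is $\mu_\pm$. Up to a constant these gains are linear. Since $g_++g_-=2c\eta$, the average utility of $A_+$ and $A_-$ is at least $c\eta+W\rho(\eta)=V$. This remains true after taking expectations. So in one of the two cases the attacker can obtain at least $V$.

On the other hand $g_\pm(\mu_\pm)=0$, so a strategy with error at most $\gamma$ and share at most $s$ earns at most $c\gamma+sW$. Compatibility therefore implies (3.4).

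*Sufficiency.* Fix $\mu$ and $g$. If the bloc rule applies, then $\beta P_\theta$ is the absolutely continuous part of $F$, and it dominates $\beta P_\mu$. This forces $\theta=\mu$. So the bloc rule applies exactly to the strategies $\alpha\delta_z$ with $|z-\mu|\le\gamma$. Each has error at most $\gamma$ and share $s$.

Let $z^*$ maximize $g$ on the closed ball $B(\mu,\gamma)$. The best utility under the bloc rule is
$$U^*=sW+g(z^*).$$

Now let $A$ be any other strategy, and put $\eta=\eta(F)$. Claim 1, the choice of $v$ and (3.3) give
$$\operatorname{err}(A)\le\eta\le\eta_H,\qquad \operatorname{sh}(A)\le\alpha,\qquad c\eta+W\operatorname{sh}(A)\le V. \tag{3.5}$$
These bounds also hold for $\eta=0$, where the share is $\alpha$.

If $\operatorname{err}(A)\le\gamma$, then
$$U(A)\le\alpha W+g(z^*)\le U^*. \tag{3.6}$$
If $\operatorname{err}(A)>\gamma$, compare $T$ with its nearest point in $B(\mu,\gamma)$. This gives $g(T)\le g(z^*)+c(\eta-\gamma)$, and so
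$$U(A)\le g(z^*)+V-c\gamma\le U^*. \tag{3.7}$$
Thus $\alpha\delta_{z^*}$ is a best response, and $M_{\gamma,s}$ is compatible.

Property 1 follows from (3.5) and the description of the bloc rule. For property 2, the ratio $\varphi_\theta/\varphi_\mu$ is unbounded when $\theta\ne\mu$, so $S(P_\mu)=\{\mu\}$.

For property 3, strictness in (3.4) makes the last inequality of (3.7) strict. If also $\gamma=0$, then $sW>V>\alpha W$, so the last inequality of (3.6) is strict too. The only strategy left is $\alpha\delta_\mu$. □

## 3.3 The shape of the trade-off

Put $R=V-\alpha W$. Condition (3.4) then reads
$$c\gamma+(s-\alpha)W\ge R.$$
So the attacker can secure a rent $R$ beyond its proportional share. The designer chooses how much of this rent is conceded as error and how much as money.

**Corollary 3.3.1.** *In the setting of Theorem 3.2.2, the following hold.*

1. *The least $\gamma$ for which a $(\gamma,s)$-compatible mechanism exists is $\max\{0,(V-sW)/c\}$.*
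2. *If $s>\alpha$, zero error is achievable if and only if*
$$W\ge W^*(s)=c\max_{0\le\eta\le\eta_H}\frac{\eta}{s-\rho(\eta)}.$$
*Moreover $c\eta_H/s<W^*(s)\le c\eta_H/(s-\alpha)$.*
3. *If $s=\alpha$, the least error is $R/c$, which is positive for every budget. For fixed $\alpha$,*
$$\frac Rc\sim\frac{\log\frac1{1-2\alpha}}{\sqrt{8\log(W/c)}}\qquad\text{as }W/c\to\infty .$$

*Proof.* Parts 1 and 2 are rearrangements of (3.4). The bounds on $W^*(s)$ follow from (3.3) and $\rho\le\alpha$. The positivity of $R$ is also in (3.3).

For the asymptotics, put $w=W/c$ and $\eta_w=L/\sqrt{8\log w}$. We have
$$R/c=\max_\eta\big[\eta-w(\alpha-\rho(\eta))\big].$$
Fix $a\in(0,1)$ and take $\eta=a\eta_w$. Part 3 of Lemma 3.1.2 gives
$$R/c\ge a\eta_w-w^{1-1/a^2+o(1)}=(a-o(1))\eta_w .$$

Now fix $a>1$. There is $\eta_0>0$ such that $\alpha-\rho(\eta)\ge\exp(-aL^2/(8\eta^2))$ on $(0,\eta_0]$. On $[a\eta_w,\eta_0]$ this is at least $w^{-1/a}$. On $[\eta_0,\eta_H]$ the lower semicontinuous function $\alpha-\rho$ has a positive minimum. For large $w$, the expression being maximized is therefore negative whenever $\eta\ge a\eta_w$. Hence $R/c\le a\eta_w$. Let $a\to1$ in both bounds. □

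**Remark.** The budget condition (3.0.1.8) of Mea (2024) is
$$W>\frac{c}{\phi(2\gamma)-\sqrt{2/\pi}\,(1-\Phi(2\gamma))}.$$
Its right side exceeds $8c$ for every $\gamma$ and diverges as $\gamma\downarrow0$. By part 2 of the corollary, the following budgets already give error zero, in every dimension.

| Attacker fraction | Allowed share $s$ | Sufficient budget |
|---|---|---|
| $\alpha\le1/3$ | $1$ | $1.02\,c$ |
| $\alpha\le1/3$ | $1/2$ | $4.1\,c$ |
| $\alpha\le0.49$ | $1$ | $4.1\,c$ |

Some dependence on $\alpha$ is unavoidable. We have $V>c\eta_H$, and $\eta_H\to\infty$ as $\alpha\uparrow1/2$, so no fixed pair $(W,\gamma)$ works for all $\alpha<1/2$. In particular the displayed condition, which comes from a derivative at a single point, is not sufficient when $\alpha$ is close enough to $1/2$.

## 3.4 Extension to finitely many oracles

The mechanism $M_{\gamma,s}$ tests exact relations between measures. We now show that the trade-off does not depend on this idealization.

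There are $n$ oracles, of which $k=\lfloor\alpha n\rfloor$ belong to the attacker. The other $m=n-k$ report independent samples from $P_\mu$. The attacker sees $\mu$ and these samples before choosing its $k$ reports.

Mechanisms in this section are deterministic and anonymous. They map the empirical measure $F_n$ to an estimate $T$ and a function $p\ge0$ with $\int p\,dF_n=1$. A report at $x$ is paid $Wp(x)/n$.

**Definition 3.4.1.** Such a mechanism is *$(\gamma,s)$-compatible up to $\varepsilon$* if for every $\mu$ there is a set of honest samples, of probability at least $1-\varepsilon$, on which the following holds. For every $c$-Lipschitz $g$ and every strategy, there is a strategy with at least the same utility, error at most $\gamma+\varepsilon$ and share at most $s+\varepsilon$.

**Theorem 3.4.2.** *Fix $d,\alpha,c,W,\gamma,s$ as in Theorem 3.2.2.*

1. *Suppose (3.4) holds. For every $\varepsilon>0$ and all large $n$, some mechanism is $(\gamma,s)$-compatible up to $\varepsilon$. On its good set of samples, every strategy that violates either bound is strictly suboptimal.*
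2. *Suppose (3.4) fails. Then there is $\varepsilon>0$ such that, for all large $n$, no mechanism is $(\gamma,s)$-compatible up to $\varepsilon$.*

We use the following case of a theorem of Ranga Rao (1962). If $\widehat P_m$ is the empirical measure of $m$ independent samples from a distribution $P$ with a density on $\mathbb R^d$, then $\sup_C|\widehat P_m(C)-P(C)|\to0$ almost surely, where $C$ ranges over the convex Borel sets.

*Proof of part 1.* Assume $\varepsilon<1/2$. Put $\gamma'=\gamma+\varepsilon/2$ and $\tau=\min\{\varepsilon,c\varepsilon/4\}$. For $\delta\ge0$ define
$$h_\delta(\eta,v)=\frac{\beta q(\eta,v)-\delta}{1-2\beta\Phi(\eta-v)+2(d+1)\delta}.$$
For $\delta=0$ and each $\eta\in[0,\eta_H]$, some $v$ makes the denominator positive and satisfies
$$1-h_\delta(\eta,v)<\alpha+\tau,\qquad c\eta+W(1-h_\delta(\eta,v))<V+\tau. \tag{3.8}$$
The same $v$ works in a neighborhood of the point $(\eta,\delta)$. By compactness, for all small $\delta>0$ such a $v$ exists for every $\eta\ge0$ with
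$$2\beta\Phi(\eta)\le1+2(d+1)\delta. \tag{3.9}$$
Fix such a $\delta$ that also satisfies $3\delta\le2\Phi(\varepsilon/4)-1$.

*The mechanism.* Call a collection of $m$ reports *$\theta$-typical* if its empirical measure is within $\delta$ of $P_\theta$ on every convex Borel set. Let $S$ be the set of $\theta$ for which some $m$ of the reports are $\theta$-typical. It is closed. It is bounded, because $P_\theta$ must give mass at least $1-\delta$ to the convex hull of the reports.

The bloc rule now applies if some $z$ is reported at least $k$ times, and deleting $k$ copies of it leaves a $\theta$-typical collection with $|z-\theta|\le\gamma'$. In that case output such a $z$. Divide $sW$ evenly among the reports at $z$, and $(1-s)W$ among the others.

Otherwise use the window rule with $S$ in place of $S(F)$, and with $v$ chosen to satisfy (3.8). If $S$ is empty, act arbitrarily.

We check that this $v$ exists. Let $S$ have enclosing radius $\eta>0$, let $\theta_i=\hat\mu+\eta u_i\in S$ be as in Section 2.2, and let $K_v$ be the window with parameter $v$. Partition $\mathbb R^d$ into at most $d+1$ convex cells $C_i$ according to the first index maximizing $\varphi_{\theta_i}$. Each $C_i\setminus K_v$ is the difference of the nested convex sets $C_i$ and $C_i\cap K_v$. Since $m/n\ge\beta$, Lemma 2.3.2 gives
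$$F_n(K_v^c)\ge\beta\sum_i\big(P_{\theta_i}(C_i\setminus K_v)-2\delta\big)\ge2\beta\Phi(\eta-v)-2(d+1)\delta. \tag{3.10}$$
Letting $v\downarrow0$ yields (3.9), so a suitable $v$ exists. For that $v$, any $\theta$-typical collection contributes at least $\beta q(\eta,v)-\delta>0$ to $F_n(K_v)$. The payments are therefore well defined.

*The good samples.* Take the honest samples that are $\mu$-typical and have no repeated value. By Ranga Rao's theorem and translation invariance, their probability tends to $1$ uniformly in $\mu$. Fix such a sample, and let $n$ be large.

Suppose the bloc rule applies. At most one honest report equals $z$, so at least $k-1$ of the attacker's reports do. The remaining collection thus differs from the honest sample in at most one report. Comparing $P_\theta$ and $P_\mu$ on a half-space bounded by their bisector gives
$$2\Phi(|\theta-\mu|/2)-1\le2\delta+1/m\le3\delta .$$
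So $|\theta-\mu|\le\varepsilon/2$, and the error is at most $\gamma+\varepsilon$. The share is at most $s+1/m\le s+\varepsilon$.

Let $z^*$ maximize $g$ on $B(\mu,\gamma')$. Reporting $z^*$ exactly $k$ times triggers the bloc rule. It earns at least
$$g(z^*)+sW-\frac W{k+1}. \tag{3.11}$$

Suppose instead that the window rule applies. Then $\mu\in S$, so the error is at most $\eta$. If $\eta=0$, the share is $k/n\le\alpha$. If $\eta>0$, it is at most $1-h_\delta(\eta,v)$, by (3.10) and the lower bound for typical collections. In both cases the share is at most $s+\varepsilon$.

If the error exceeds $\gamma'$, then (3.8) and the argument for (3.7) bound the utility by
$$g(z^*)+V+\tau-c\gamma'\le g(z^*)+sW-c\varepsilon/4 .$$
For large $n$ this is strictly less than (3.11), which proves part 1.

*Proof of part 2.* Let $\eta\in(0,\eta_H)$ attain $V$. Choose $1<r<1/(1-\rho(\eta))$ such that
$$V':=c\eta+W(1-1/r)>c\gamma+sW .$$
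Take $f$ and $\beta'>\beta$ from Lemma 3.1.3. Suppose that a mechanism is compatible up to $\varepsilon$.

Draw $X_1,\dots,X_n$ independently from $f$. For each sign, mark $X_j$ with probability $\beta'\varphi_\pm(X_j)/f(X_j)$, independently given the sample. For a fixed sign, the number of marks is binomial with parameters $n$ and $\beta'$. Given the positions of the marks, the marked points are independent with law $P_{\mu_\pm}$.

Let $E$ be the event that, for both signs, at least $m$ points are marked and the first $m$ of them form a good sample for $\mu_\pm$. Since $m/n\to\beta<\beta'$, we have $\Pr(E)\ge1-3\varepsilon$ for large $n$. Fix a value of $(X_1,\dots,X_n)$ given which $E$ has probability at least $1-3\varepsilon$. Now $T$ and $p$ are fixed, and only the marks are random.

Let $H_\pm\in[0,1]$ be the fraction of the budget paid to the points with mark $\pm$. The definition of $f$ gives $\mathbb E(H_++H_-)\le2/r$. Hence the variable
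$$Y=c\eta+W\Big(1-\frac{H_++H_-}2\Big)$$
satisfies $\mathbb EY\ge V'$. Also $Y\le c\eta+W$ always.

On $E$, for each sign, the reports consist of a good honest sample and a strategy with share at least $1-H_\pm$. Apply compatibility with the gains $g_\pm$ from the proof of Theorem 3.2.2, and average over the two signs. This gives $Y\le c(\gamma+\varepsilon)+W(s+\varepsilon)$ on $E$. Therefore
$$V'\le c\gamma+sW+\varepsilon(c+W)+3\varepsilon(c\eta+W),$$
which is false for small $\varepsilon$. □

# Chapter 4. Conclusion

For Gaussian reports and nonnegative budget-balanced payments, the inequality $c\gamma+sW\ge V$ describes exactly what can be achieved against a rational attacker with a $c$-Lipschitz external gain. The LDE attains this limit in every dimension, once its window adapts to the ambiguity of the reports and a bloc rule is added.

Zero error has a price. The attacker must receive more than its proportional share, although the necessary excess $R$ tends to zero as the budget grows. If no excess is allowed, the error decreases only like $1/\sqrt{\log(W/c)}$.

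These results assume that the honest oracles are not strategic, and that the covariance, the attacker's fraction and the bound $c$ are known. They do not cover slashing of deposits or discontinuous gains, such as those at a liquidation threshold. For finitely many oracles we have proved a limit theorem. Rates of convergence and efficient computation in high dimension remain open.
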